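\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vT}{\bm{T}}
\newcommand{\one}{\bm{1}}
\newcommand{\KL}{\mathrm{KL}}
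\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Lind}{L^{\mathrm{ind}}}
\newcommand{\Lsame}{L^{\mathrm{same}}}

\title{\bf Shift Survives Transfer: Independent Tasks\\ Are the Worst Case for Data Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Medvedev, Lyu, Li and Srebro computed how much mismatched training proportions help when the components of a mixture are unrelated tasks. We prove that, for the cross-entropy loss, unrelated tasks are essentially the worst case. Take the per-component learning curves of any algorithm trained on the test proportions, and use them to predict the error of another mixture as if there were no transfer. Then some learner, given twice the data, attains at most twice the predicted error, however the components interact. The tradeoff between the two constants is optimal, and a Bayesian learner attains it without modification. For Bayesian power laws we find the exact worst-case prefactor, and show that the no-transfer mixture is the unique minimax choice. We also show that the guarantee loses a logarithmic factor for classification error and, if one-way functions exist, fails for efficient learners.
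\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose you are preparing for a job as an interpreter, where 80\% of the work will be in Spanish and 20\% in Portuguese. A colleague practiced in exactly these proportions and kept a diary. Her error in both languages fell like $1/t$, and it was always sixteen times larger in Portuguese. If the languages were unrelated, a short calculation would tell you to split your time evenly, for a 36\% smaller error. But they are closely related. Some of her Portuguese came from her Spanish practice, and the diary does not say how much. If you cut back on Spanish, could you get worse at both? \emph{Can the calculation be trusted at all?}

For an ideal learner scored by cross-entropy, it can. As we show in Section~\ref{sec:power}, if your error under the even split also settles into a $1/t$ law, then it is \emph{at least} 36\% smaller, whatever the relation between the languages.

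This is an instance of what \citet{shift} call \textbf{Positive Distribution Shift}: a training distribution that beats the test distribution itself. They determine the best proportions, and the resulting gain, when the error on each component depends only on the number of examples from that component. Real domains transfer to each other, and they suggest that complex transfer could make the gain larger still. Transfer could also work against it, since the data we remove may be what the other components were learning from. Existing quantitative analyses deal with this by assuming a particular model of transfer.

We show that no such model is needed. In Section~\ref{sec:main} we prove that the no-transfer prediction is always achievable, up to a factor $c$ in data and $c/(c-1)$ in error, for every $c>1$. The result holds for any number of components, any distributions, and the learning curves of any algorithm, and the constant is optimal. Thus every upper bound computed for independent tasks becomes an upper bound under arbitrary transfer.

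We then apply this to Bayesian learners. Section~\ref{sec:power} removes the constant factors for power laws and also bounds how much more transfer can add. Section~\ref{sec:tail} shows that the improved exponent known for memorization persists under transfer. Section~\ref{sec:drop} gives a rule that competes with the best no-transfer prediction without using the curves at all. Finally, Section~\ref{sec:limits} shows what changes for classification error and for bounded computation.

\section{Setup}\label{sec:setup}

\paragraph{Components and Loss.} The components are distributions $\cD=(\cD_1,\dots,\cD_K)$ on a countable set $\cZ$, such as the set of documents. The test proportions $\vp$ have positive entries, and the training proportions $\vq$ are arbitrary. Each example comes with the index of its component. A learner $\cA$ maps a training sequence $S$ to distributions $\cA_1(S),\dots,\cA_K(S)$ on $\cZ$. Its error on component $k$ is the excess cross-entropy $\KL(\cD_k\,\|\,\cA_k(S))$. This includes supervised learning with known input distributions, by taking $z=(x,y)$.

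\paragraph{Training Budget.} Sample sizes are Poisson; Remark~\ref{rem:fixed} treats fixed sizes. For $\vn\in\R^K_{\ge0}$, let $S_{\vn}$ contain, in random order, an independent $\Poi(n_k)$ number of examples from each $\cD_k$. In particular, $S_{N\vq}$ is an i.i.d.\ sample of size $\Poi(N)$ from the mixture $\vq$. Following \citet{shift}, write
\[
e_k(\vn)=\E\,\KL(\cD_k\,\|\,\cA_k(S_{\vn})),\qquad L_N(\vp,\vq)=\sum_k p_k\,e_k(N\vq),
\]
and $\Lsame_N=L_N(\vp,\vp)$, $L^*_N=\inf_{\vq}L_N(\vp,\vq)$. Let $N^{\mathrm{ratio}}_\epsilon$ be the least budget with $L_N^*\le\epsilon$ divided by the least budget with $\Lsame_N\le\epsilon$. We append the arguments $(\cA,\cD)$ when they matter. Each $e_k$ may depend on all of $\vn$.

\paragraph{Matched Curves and the No-Transfer Prediction.} The \emph{matched curve} of component $k$ is $\ell_k(t)=e_k(t\vp)$, its error after $t$ examples from the test distribution. With budget $N$ and proportions $\vq$, component $k$ receives as many of its own examples as it does at time $Nq_k/p_k$ of matched training. The \emph{no-transfer prediction} is therefore
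\begin{equation}\label{eq:ind}
\Lind_N(\vp,\vq)=\sum_k p_k\,\ell_k\!\left(\frac{Nq_k}{p_k}\right).
\end{equation}
For independent tasks, where $e_k$ depends only on $n_k$, we have $L_N=\Lind_N$. In general, $\Lind$ sees the functions $e_k$ only along one ray in $\R^K$.

\paragraph{Bayesian Problems.} In a \emph{Bayesian problem}, $\cD$ is drawn from a prior, the learner outputs the posterior predictive distributions, and all errors are averaged over the prior. The prior may couple the components in any way. We require only that $e_k(\bm 0)<\infty$. This learner is optimal on every component and for every mixture, so any gain over $\Lsame$ is due to the shift alone. Our Bayesian results do not use the countability of $\cZ$, and cover Gaussian process regression, for example.

\section{Independent Tasks Are the Worst Case}\label{sec:main}

Our main result is that \eqref{eq:ind} is achievable with no assumption on transfer.

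\begin{theorem}[The No-Transfer Prediction Is Always Achievable]\label{thm:main}
Fix $K$, $\vp$, $\vq$, $N>0$ and $c>1$.
\begin{enumerate}
\item[(a)] In every Bayesian problem,
\[
L_{cN}(\vp,\vq)\le\frac{c}{c-1}\,\Lind_N(\vp,\vq).
\]
\item[(b)] For every learner $\cA$ there is a learner $\cB$ such that, simultaneously for all $\cD$,
\[
L_{cN}(\vp,\vq;\cB,\cD)\le\frac{c}{c-1}\,\Lind_N(\vp,\vq;\cA,\cD).
\]
\end{enumerate}
\end{theorem}

Part (b) involves no prior and no model class. The learner $\cA$ could be a transformer trained by SGD, with non-monotone curves and negative transfer. The learner $\cB$ depends on $\cA,\vp,\vq,N,c$, but not on $\cD$, so guarantees that are uniform over a class remain uniform over that class. We do not claim that $\cB$ is efficient. Some change of learner is unavoidable, since $\cA$ could simply refuse to learn from samples that look mismatched.

The theorem does not hold component by component. A component that was learning from the others can be predicted to have vanishing error and still learn nothing. The total is controlled because the Bayes error on a component equals the information carried by one more example from it. A component that we can afford to stop sampling therefore also has little left to teach. The difficulty is that its missing examples may be missed by many other components, at many different time scales. The proof constructs a potential function that charges for them only once.

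\begin{proposition}[The Constant Is Optimal]\label{prop:sharp}
For every $c>1$ and $\kappa<c/(c-1)$, there are a Bayesian problem with $K=2$ and a choice of $\vp,\vq,N$ such that $L^*_{cN}>\kappa\,\Lind_N(\vp,\vq)$.
\end{proposition}

So neither part of Theorem~\ref{thm:main} can be improved, even by moving to another mixture. On the other hand, both constants disappear if we average over budgets on a logarithmic scale.

\begin{theorem}[No Loss on Average over Budgets]\label{thm:avg}
In every Bayesian problem, for every $\vq$ with positive entries and every $N>0$,
\[
\int_N^\infty L_M(\vp,\vq)\,\frac{dM}{M}\le\int_N^\infty \Lind_M(\vp,\vq)\,\frac{dM}{M}.
\]
\end{theorem}

Independent tasks give equality here. The three results are proved in Appendix~\ref{app:main}.

\section{Power Law}\label{sec:power}

\citet{shift} assume that $e_k$ is a power of $n_k$ under every mixture. We assume a power law only for matched training, where it can be observed.

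\begin{model}[Power Law Matched Curves]\label{model:power}
The problem is Bayesian, and $t^\alpha\ell_k(t)\to A_k$ as $t\to\infty$, where $\alpha>0$, $0\le A_k<\infty$ and $\bar A:=\sum_kp_kA_k>0$.
\end{model}

Components with a faster exponent are included, with $A_k=0$. Define
\[
C(\vq)=\sum_kp_kA_k\Big(\frac{p_k}{q_k}\Big)^{\alpha},\qquad
G=\Big(\sum_kp_k(A_k/\bar A)^{\frac1{1+\alpha}}\Big)^{-\frac{1+\alpha}{\alpha}},\qquad
G_\infty=\max_k\frac{A_k}{\bar A}.
\]
By H\"older's inequality, $\inf_{\vq}C(\vq)=\bar AG^{-\alpha}$. If all $A_k>0$, the unique minimizer is $q^\circ_k\propto p_kA_k^{1/(1+\alpha)}$. This is the mixture of \citet[Theorem~3.2]{shift}, written in terms of matched curves.

\begin{theorem}[The Range of the Improvement under Arbitrary Transfer]\label{thm:power}
In Model~\ref{model:power}:
\begin{enumerate}
\item[(a)] Every $\vq$ with positive entries satisfies
\[
\liminf_{N\to\infty}N^\alpha L_N(\vp,\vq)\le C(\vq),\qquad
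\limsup_{N\to\infty}N^\alpha L_N(\vp,\vq)\le \mathrm{e}\,C(\vq).
\]
Consequently, $\liminf_{\epsilon\to0}N^{\mathrm{ratio}}_\epsilon\le1/G$.
\item[(b)] $\liminf_{N\to\infty}N^\alpha L_N^*\ge2^{-(1+\alpha)^2}\,\bar AG_\infty^{-\alpha}$.
\item[(c)] For every $\alpha\in(0,1)$, $\vp$ and $(A_k)$, there is a problem with independent tasks in which $N^\alpha L_N(\vp,\vq)\to C(\vq)$ for all positive $\vq$. There is another problem with the same $\alpha,\vp,(A_k)$ in which $N^\alpha L^*_N\to\bar AG_\infty^{-\alpha}$.
\end{enumerate}
\end{theorem}

In particular, whenever $N^\alpha L_N(\vp,\vq)$ converges, its limit is at most the no-transfer prefactor. The example in Section~\ref{sec:intro} has $\alpha=1$, $\vp=(0.8,0.2)$ and $A_2=16A_1$, which gives $\vq^\circ=(0.5,0.5)$ and $1/G=0.64$.

For $\alpha<1$, parts (a) and (c) say that $C(\vq)$ is exactly the worst value of $\liminf N^\alpha L_N(\vp,\vq)$ over all transfer structures with the given power laws. So when all $A_k>0$, \emph{the no-transfer mixture $\vq^\circ$ is the unique minimax mixture}.

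The two gains have a simple meaning. Let $\mu_k=p_kA_k/\bar A$ be the share of the matched error due to component $k$. Then $\ln G$ and $\ln G_\infty$ are the R\'enyi divergences of $\bm\mu$ from $\vp$ of orders $1/(1+\alpha)$ and $\infty$. Hence $G>1$ unless all the $A_k$ are equal. If they are equal, no form of transfer lets a mixture save more than a factor depending on $\alpha$. The proof is in Appendix~\ref{app:rates}.

\section{Beyond Memorization Tasks}\label{sec:tail}

For memorizing unrelated atoms with $p_k\asymp k^{-s}$, mismatching improves the error from $N^{-(1-1/s)}$ to $N^{-(s-1)}$ \citep[Corollary~4.3]{shift}. We can now see that this depends only on the shape of the matched curves. It suffices that each component is learned fairly quickly after some time $\tau_k$, and that these times are heavy-tailed, as in the skill picture of \citet{michaud}. The skills may build on one another in any way.

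\begin{model}[Heavy-Tailed Learning Times]\label{model:tail}
The problem is Bayesian. For some $\gamma,H,\tau_1,\dots,\tau_K>0$ and $0<\beta<\gamma/(1+\gamma)$, and for all $t>0$,
\[
\ell_k(t)\le\min\{1,(\tau_k/t)^\gamma\},\qquad\sum_{k:\,\tau_k>t}p_k\le Ht^{-\beta}.
\]
\end{model}

\begin{corollary}[Exponent Improvement under Arbitrary Transfer]\label{cor:tail}
In Model~\ref{model:tail}, for every $N>0$, a mixture of the form $q_k\propto p_k\min\{\tau_k,T\}^{\gamma/(1+\gamma)}$ achieves
\[
L_N(\vp,\vq)\le C_1N^{-\beta/(1-\beta)}.
\]
Conversely, if $a>0$ and $\Lsame_t\ge at^{-\beta}$ at $t=(2N/a)^{1/(1-\beta)}$, then $L_N^*\ge C_2N^{-\beta/(1-\beta)}$. The constants $C_1=C_1(\beta,\gamma,H)$ and $C_2=C_2(\beta,a)>0$ do not depend on $K$.
\end{corollary}

In this regime the matched curves determine $L^*_N$ up to a constant, so ignoring transfer is optimal up to a constant. Taking $\tau_k\asymp1/p_k$, $\beta=1-1/s$ and $\gamma$ large recovers the memorization exponent $s-1$. The proof is in Appendix~\ref{app:rates}.

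\section{Mixing Without the Matched Curves}\label{sec:drop}

Optimizing \eqref{eq:ind} uses $\ell_k$ at time $Nq_k/p_k$, which for a rare component is far beyond the budget $N$. The following rule consults only the errors of the run it is controlling.

\paragraph{The Dropping Rule.} Fix $\lambda>0$ and start a clock at $t=0$ with all components active. Each active component $k$ supplies examples at rate $p_k$. Drop it at the first time $T_k$ at which its current error $e_k$ is at most $\lambda t$. The result is a budget $N=\sum_kp_kT_k$ and, if $N>0$, proportions $q_k=p_kT_k/N$.

\begin{theorem}[Dropping Competes with the Best No-Transfer Prediction]\label{thm:drop}
In every Bayesian problem and for every $\lambda>0$, the rule terminates, and if $N>0$ then
\[
L_N(\vp,\vq)\le6\inf_{\vq'}\Lind_{N/6}(\vp,\vq').
\]
\end{theorem}

For example, the rule achieves the rate of Corollary~\ref{cor:tail} without knowing $\beta$, $\gamma$ or the $\tau_k$. It is stated in terms of expected excess errors, and we do not analyze the cost of estimating them. The proof is in Appendix~\ref{app:drop}.

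\section{When Transfer Does Get in the Way}\label{sec:limits}

Theorem~\ref{thm:main} concerns cross-entropy and places no limit on computation. Both features matter. First consider binary labels that are determined by the input, with known input distributions, and let $L$ and $\Lind$ be defined using classification error.

\begin{proposition}[Classification Error Costs a Logarithm]\label{prop:01}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item[(a)] For all $\cA,\vp,\vq,N$ there is a learner $\cB$ that has $L_{2N}(\vp,\vq;\cB,\cD)\le2\epsilon\log_2(4/\epsilon)$ for every labeling with $\Lind_N(\vp,\vq;\cA,\cD)\le\epsilon$.
\item[(b)] For every $c\ge1$ there are a finite class of labelings and $\cA,\vp,\vq,N$ such that $\Lind_N(\vp,\vq;\cA,\cD)\le2\epsilon$ throughout the class, while every learner, on every mixture with budget $cN$, has average error at least $\epsilon\log_2(1/\epsilon)/(100c)$.
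\end{enumerate}
\end{proposition}

Now return to cross-entropy. For a family of problems indexed by $d$, call a learner efficient if its predicted probabilities, including conditional probabilities of labels, are computable in time polynomial in $d$ and the sample size.

\begin{proposition}[Efficient Learners Can Depend on Transfer]\label{prop:crypto}
Suppose one-way functions secure against polynomial-size circuits exist. Then there are problems with $K=2$, an efficient $\cA$, and $\vp,\vq$ such that $\Lind_N(\vp,\vq;\cA,\cD)=O(d^{-3})$ at $N=d^3$. Yet for every constant $c$, every efficient learner, on every mixture with budget $cN$, has average error $\Omega(d^{-2})$.
\end{proposition}

Together with Theorem~\ref{thm:main}, this gives a way to tell statistical effects of transfer from algorithmic ones. If a model trained on $2N$ examples has expected excess cross-entropy above $2\Lind_N$, the mixture did contain enough information, and the shortfall lies with the training algorithm. Both propositions are proved in Appendix~\ref{app:limits}.

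\section{Related Works}

\paragraph{Theory of Mismatched Mixtures.} The closest work is \citet{shift}. Their quantitative results cover independent tasks and a transfer model whose shared term does not depend on the mixture. Their genericity theorem allows more general interactions, but does not bound the size of the gain. \citet{dai} analyze domains with a shared head and disjoint tails that compete for model capacity. \citet{wu} determine minimax risks for linear regression with a shared parameter, and find regimes where mixing improves the exponent. These results are more detailed within their models, while ours needs no model of transfer. \citet{pds} study computational benefits of shift, which is the kind of effect that appears in Proposition~\ref{prop:crypto}.

\paragraph{Data Mixture Selection.} Mixing laws \citep{ye,shukor} estimate interactions between domains from many training runs. DoReMi \citep{doremi} reweights domains by their excess loss. \citet{ado} fit a separate power law to each domain within one run and leave cross-domain interactions unmodeled. We do not analyze these methods, but our results show that per-domain curves alone can certify a mixture.

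\paragraph{Techniques.} It is classical that Bayes errors are increments of mutual information \citep{ho}, and that this information is submodular \citep{kg}. Passing from priors to uniform guarantees is a standard minimax argument \citep[cf.][]{haussler}. The new ingredient is Lemma~\ref{lem:key}, an inequality for gradients of functions with diminishing returns. Its telescoping of information per sample is inspired by converse proofs for priority encoding and multilevel diversity coding \citep{pet,ryh}. Theorem~\ref{thm:avg} uses a continuous form of the greedy argument of \citet{edmonds}. Sampling each component according to the rate at which uniform sampling makes it redundant is in the spirit of \citet{bk}, and the dropping threshold is the break-even rule of ski rental \citep{karlin}.

\section{Summary}

For cross-entropy, the gain from mismatching that one computes for independent tasks is available under every form of transfer. The price is a factor $c$ in data and $c/(c-1)$ in error, and this is optimal. For Bayesian learners there is no price on average over budgets, which identifies the worst-case power-law prefactor and the minimax mixture. The guarantee is statistical and cannot hold for efficient learners in general. Whether gradient descent satisfies it on natural data remains open.

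\appendix

\section{Proofs That Independent Tasks Are the Worst Case}\label{app:main}

Inequalities between vectors are coordinatewise. We write $\one$ for the all-ones vector and $\one_k$ for the $k$-th unit vector. For a scalar $s$, the vectors $\vx\wedge s$ and $\vx\vee s$ have entries $\min\{x_j,s\}$ and $\max\{x_j,s\}$. In a Bayesian problem, set
\[
g_k(\vx)=p_k\,e_k(p_1x_1,\dots,p_Kx_K).
\]
Then $g_k(t\one)=p_k\ell_k(t)$, and with $u_k=Nq_k/p_k$,
\begin{equation}\label{eq:dict}
L_N(\vp,\vq)=\sum_kg_k(\vu),\qquad \Lind_N(\vp,\vq)=\sum_kg_k(u_k\one).
\end{equation}

\subsection{Bayesian Learners}

\begin{lemma}[Errors Form a Gradient]\label{lem:grad}
In a Bayesian problem, each $g_k$ is nonnegative, bounded, continuous, and nonincreasing in every coordinate. There is a $C^1$ function $F$ on $\R^K_{\ge0}$ with $\partial_kF=g_k$ for all $k$.
\end{lemma}

\begin{proof}
For an integer vector $\vm$, let $S$ contain exactly $m_k$ examples from each component, and let $J(\vm)=I(\cD;S)$. Let $Z\sim\cD_k$ be a fresh example. The Bayes error on component $k$ is
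\[
\hat e_k(\vm)=I(\cD;Z\mid S).
\]
If $Z'\sim\cD_j$ is another fresh example, then conditional independence given $\cD$ yields
\[
\hat e_k(\vm)=I(\cD,Z';Z\mid S)\ge I(\cD;Z\mid S,Z')=\hat e_k(\vm+\one_j).
\]
So $\hat e_k$ is nonincreasing and lies in $[0,e_k(\bm0)]$. By the chain rule, $J(\vm+\one_k)=J(\vm)+\hat e_k(\vm)$, so $J$ grows at most linearly.

Let $\bm M$ have independent $\Poi(p_kx_k)$ entries and put $F(\vx)=\E J(\bm M)$. Termwise differentiation gives
\[
\partial_kF(\vx)=p_k\,\E[J(\bm M+\one_k)-J(\bm M)]=p_k\,\E\,\hat e_k(\bm M)=g_k(\vx).
\]
This is continuous in $\vx$. It is nonincreasing because Poisson variables increase stochastically with their means.
\end{proof}

\begin{lemma}[Key Inequality]\label{lem:key}
Let $F$ be $C^1$ on $\R_{\ge0}^K$, with partial derivatives $g_k$ that are nonnegative and nonincreasing in every coordinate. Let $\vu\in\R^K_{\ge0}$, $c>1$ and $E\subseteq[K]$. Put $b_k=g_k(u_k\one)$, and let $v_k=cu_k$ for $k\in E$ and $v_k=u_k$ otherwise. Then
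\[
\sum_{k\in E}\big(g_k(\vv\wedge v_k)-b_k\big)\le\frac1{c-1}\sum_{k=1}^Kb_k.
\]
\end{lemma}

\begin{proof}
Relabel so that $u_1\le\dots\le u_K$, and set $u_0=0$. Let $\vw(s)$ have entries $(s-u_j)_+$. It represents the data that $\vu$ lacks relative to matched training at time $s$, in the sense that
\begin{equation}\label{eq:fill}
(\vu\wedge s)+\vw(s)=s\one.
\end{equation}
Define
\[
\Delta(\vx,s)=\sum_jb_jw_j(s)-\big[F(\vx+\vw(s))-F(\vx)\big],\qquad \Phi(\vx,s)=\frac{\Delta(\vx,s)}{s},
\]
with $\Phi(\vx,0)=0$. The potential $\Phi$ has three properties.
\begin{enumerate}
\item[(i)] $\Phi(\vx,s)\le\sum_jb_j$. This holds because $F$ is nondecreasing and $w_j(s)\le s$.
\item[(ii)] $\Phi(\vx,s)$ is nondecreasing in $\vx$. This holds because the increment $F(\vx+\vw)-F(\vx)=\int_0^1\sum_jw_jg_j(\vx+r\vw)\,dr$ is nonincreasing in $\vx$.
\item[(iii)] If $\vx\ge\vu\wedge s$, then $\Phi(\vx,\cdot)$ is nondecreasing on $[0,s]$.
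\end{enumerate}
To prove (iii), note that the right derivative of $\Delta(\vx,\cdot)$ at $r<s$ is
\[
\sum_{j:\,u_j\le r}\big(b_j-g_j(\vx+\vw(r))\big).
\]
By \eqref{eq:fill}, $\vx+\vw(r)\ge r\one\ge u_j\one$ for each $j$ in the sum, so every term is nonnegative. Every term is also nondecreasing in $r$, and the index set grows with $r$. Hence $\Delta(\vx,\cdot)$ is nonnegative and convex on $[0,s]$, and it vanishes at $0$. This gives (iii).

We now add the data one component at a time. Let $\vx^0=\bm0$, and for $k\in[K]$ let
\[
\vy^k=(v_1,\dots,v_{k-1},u_k,u_k,\dots,u_k),\qquad \vx^k=(v_1,\dots,v_{k-1},v_k,u_k,\dots,u_k).
\]
Since $\vy^k\ge\vu\wedge u_k$ and $\vy^k\ge\vx^{k-1}$, properties (iii) and (ii) give
\begin{equation}\label{eq:carry}
\Phi(\vy^k,u_k)\ge\Phi(\vy^k,u_{k-1})\ge\Phi(\vx^{k-1},u_{k-1}).
\end{equation}
If $k\notin E$, then $\vx^k=\vy^k$. If $k\in E$, we claim that
\begin{equation}\label{eq:step}
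\Phi(\vx^k,u_k)-\Phi(\vy^k,u_k)\ge(c-1)\big(g_k(\vv\wedge v_k)-b_k\big).
\end{equation}
When $u_k=0$, both sides vanish. Otherwise, the left side equals
\[
\frac1{u_k}\int_0^{(c-1)u_k}\Big[g_k(\vy^k+r\one_k)-g_k\big(\vy^k+r\one_k+\vw(u_k)\big)\Big]dr.
\]
We have $v_j\le cu_k=v_k$ for $j\le k$, and $u_k\le\min\{v_j,v_k\}$ for $j>k$. So the first argument is at most $\vx^k\le\vv\wedge v_k$. By \eqref{eq:fill}, the second argument is at least $u_k\one$. The integrand is therefore at least $g_k(\vv\wedge v_k)-b_k$, which proves \eqref{eq:step}.

Chaining \eqref{eq:carry} and \eqref{eq:step} over $k=1,\dots,K$, and then using (i), we obtain
\[
(c-1)\sum_{k\in E}\big(g_k(\vv\wedge v_k)-b_k\big)\le\Phi(\vx^K,u_K)-\Phi(\bm0,0)\le\sum_jb_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:key} with $u_k=Nq_k/p_k$ and $E=[K]$, so that $\vv=c\vu$. By \eqref{eq:dict},
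\[
L_{cN}(\vp,\vq)=\sum_kg_k(\vv)\le\sum_kg_k(\vv\wedge v_k)\le\Big(1+\frac1{c-1}\Big)\sum_kb_k=\frac c{c-1}\Lind_N(\vp,\vq).\qedhere
\]
\end{proof}

\subsection{Arbitrary Learners}

\begin{lemma}[Removing the Prior]\label{lem:minimax}
Fix any law for the numbers of training examples from the components, and let $R(\cB,\cD)=\sum_kp_k\E\,\KL(\cD_k\|\cB_k(S))$. Let $U$ be a function of $\cD$ with values in $[0,\infty]$. Suppose that for every finitely supported prior $\pi$, the Bayes learner $\cB^\pi$ satisfies $\E_\pi R(\cB^\pi,\cD)\le\E_\pi U(\cD)$. Then some learner $\cB$ satisfies $R(\cB,\cD)\le U(\cD)$ for all $\cD$.
\end{lemma}

\begin{proof}
Allow predictions to be probability measures on the one-point compactification of $\cZ$. This is harmless, since moving the mass of the extra point to a fixed element of $\cZ$ increases no error. Learners then form a compact convex set in the product of the weak topologies. Relative entropy is convex and weakly lower semicontinuous. There are countably many training sequences, so $R(\cdot,\cD)$ is a countable nonnegative combination of relative entropies and has the same two properties.

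The sets $\{\cB:R(\cB,\cD)\le U(\cD)\}$ are therefore closed. By compactness, it suffices to satisfy the constraints for a finite nonempty family $\cF$ of tuples $\cD$ on which $U$ is finite. Let
\[
V=\{\bm r\in\R^{\cF}:\text{ some }\cB\text{ has }R(\cB,\cD)\le r_{\cD}\text{ for all }\cD\in\cF\}.
\]
This set is convex and upward closed, and it is closed by compactness and lower semicontinuity. It is nonempty, because the learner $\cB^0$ that always predicts the average of the $\cD_k$ over $\cF$ has risk at most $\ln|\cF|$.

Suppose $U|_{\cF}\notin V$. Strict separation, together with upward closure, gives a probability vector $\pi$ on $\cF$ with $\E_\pi U<\inf_{\bm r\in V}\langle\pi,\bm r\rangle$. For $\eta\in(0,1)$, the learner $(1-\eta)\cB^\pi+\eta\cB^0$ has finite risk on all of $\cF$, so its risk vector lies in $V$. Its average risk under $\pi$ is at most $\E_\pi U-\ln(1-\eta)$. Letting $\eta\to0$ gives a contradiction.
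\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $U(\cD)=\frac c{c-1}\Lind_N(\vp,\vq;\cA,\cD)$. A finitely supported prior $\pi$ has $e_k(\bm 0)<\infty$, so it defines a Bayesian problem. The posterior predictive minimizes the expected error on each component separately. Hence its matched curves satisfy $\ell_k(t)\le\E_\pi\ell_k(t;\cA,\cD)$ for all $k$ and $t$. Part (a) then shows that its error on $S_{cN\vq}$ is at most $\E_\pi U$. Now apply Lemma~\ref{lem:minimax}.
\end{proof}

\begin{remark}[Fixed Sample Sizes]\label{rem:fixed}
Suppose $\cZ$ is finite, let $u_k=Nq_k/p_k$, and let $\ell_k^{\mathrm{fix}}(m)$ be the error of $\cA$ after exactly $m$ matched examples. Then some learner, given exactly $\lfloor8N\rfloor$ examples from $\vq$, has error at most
\[
4\sum_kp_k\Big(\ell_k^{\mathrm{fix}}(\lfloor u_k\rfloor)+\mathrm{e}^{-u_k/4}\ln|\cZ|\Big)
\]
for every $\cD$. To see this, apply Theorem~\ref{thm:main}(a) with $c=2$ and $2N$ in place of $N$. Bayes errors decrease with the sample size and are at most $\ln|\cZ|$. Use $\Pr[\Poi(4N)\le8N]\ge1/2$ on the left and $\Pr[\Poi(2u)\le u]\le \mathrm{e}^{-u/4}$ on the right, and finish with Lemma~\ref{lem:minimax} as above.
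\end{remark}

\subsection{Optimality and Averaging}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\theta$ be uniform in $\mathbb F_2^d$. Both components output $(x,\langle\theta,x\rangle)$ with $x$ uniform. After $m$ examples, the Bayes error is $\ln2$ times the probability that a fresh $x$ lies outside the span of the $m$ inputs. This probability is at least $1-2^{m-d}$. It is at most $2^{d-m}$, by a union bound over nonzero vectors orthogonal to all the inputs. So as $d\to\infty$, the error at budget $ad$ tends to $\ln2$ if $a<1$ and to $0$ if $a>1$, for every mixture.

Choose $0<\eta<a<1/c$, and take $\vp=(1-\eta,\eta)$, $\vq=(0,1)$ and $N=ad$. Then $L^*_{cN}\to\ln2$, while
\[
\Lind_N(\vp,\vq)=(1-\eta)\,\ell_1(0)+\eta\,\ell_2(ad/\eta)\to(1-\eta)\ln2.
\]
The ratio tends to $1/(1-\eta)$, which exceeds $\kappa$ when $\eta$ is close to $1/c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
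Let $u_k=Nq_k/p_k>0$ and fix $T>0$. We compute $F(\vu\vee T)-F(\vu)$ along two paths. On the path $r\mapsto\min\{r\vu,\vu\vee T\}$, $r\ge1$, coordinate $k$ moves at speed $u_k$ while $ru_k<T$, and the position is at most $r\vu$. On the path $s\mapsto\vu\vee s$, $0\le s\le T$, coordinate $k$ moves at unit speed while $s>u_k$, and the position is at least $s\one$. Substituting $s=ru_k$ in the $k$-th term of the second computation, we get
\[
\sum_k\int_1^\infty\mathbb I[ru_k<T]\,u_k\,g_k(r\vu)\,dr\le F(\vu\vee T)-F(\vu)\le\sum_k\int_1^\infty\mathbb I[ru_k<T]\,u_k\,g_k(ru_k\one)\,dr.
\]
Integrate against $dT/T^2$ over $(0,\infty)$. By Tonelli's theorem, the factor $\mathbb I[ru_k<T]\,u_k$ becomes $1/r$. The claim follows from \eqref{eq:dict} with $M=rN$.
\end{proof}

\section{Proofs of Error Rate Improvements}\label{app:rates}

Both lower bounds come from the following information bound.

\begin{lemma}[A Limit on Every Mixture]\label{lem:lower}
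In a Bayesian problem, for all $N,t>0$ and $s\ge0$,
\[
L^*_N\ge\Lsame_{s+t}-\frac Nt\max_k\ell_k(s).
\]
\end{lemma}

\begin{proof}
Fix $\vq$ and let $u_k=Nq_k/p_k$. By the monotonicity of $F$ and of the $g_k$,
\begin{align*}
t\,L_N(\vp,\vq)&\ge F(\vu+(s+t)\one)-F(\vu+s\one)\\
&\ge\big[F((s+t)\one)-F(s\one)\big]-\big[F(\vu+s\one)-F(s\one)\big]\\
&\ge t\,\Lsame_{s+t}-N\sum_kq_k\ell_k(s).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(a) We have $M^\alpha\Lind_M(\vp,\vq)\to C(\vq)$. So Theorem~\ref{thm:avg} gives
\[
\int_N^\infty L_M(\vp,\vq)\,\frac{dM}M\le\frac{C(\vq)+o(1)}{\alpha}\,N^{-\alpha}.
\]
This rules out $\liminf N^\alpha L_N>C(\vq)$. Since $L_M$ is nonincreasing, its integral against $dM/M$ over $[N\mathrm{e}^{-1/\alpha},N]$ is at least $L_N/\alpha$. Applying the display at $N\mathrm{e}^{-1/\alpha}$ gives the bound on the $\limsup$.

Now let $C'>\bar AG^{-\alpha}$, and choose a positive $\vq$ with $C(\vq)<C'$. There are arbitrarily large $N$ with $L_N(\vp,\vq)\le\epsilon:=C'N^{-\alpha}$. Matched training needs budget $(1+o(1))(\bar A/\epsilon)^{1/\alpha}$ to reach this error. Hence $\liminf N^{\mathrm{ratio}}_\epsilon\le(C'/\bar A)^{1/\alpha}$, and we let $C'\downarrow\bar AG^{-\alpha}$.

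(b) Apply Lemma~\ref{lem:lower} with $s=t=2^{1+\alpha}G_\infty N$. This gives
\[
L_N^*\ge\bar At^{-\alpha}\big(2^{-\alpha}-2^{-1-\alpha}+o(1)\big)=\big(2^{-(1+\alpha)^2}+o(1)\big)\bar A\,(G_\infty N)^{-\alpha}.
\]

(c) We use the memorization source of \citet{hutter}. It draws an integer $i\ge1$ with probability $\omega_i\propto i^{-1/(1-\alpha)}$ and outputs $(i,\theta_i)$, where the $\theta_i$ are independent uniform $m$-bit strings. At budget $n$ its Bayes error is
\[
\varphi(n)=m\ln2\sum_i\omega_i\mathrm{e}^{-n\omega_i}\sim ma_0n^{-\alpha}
\]
for a constant $a_0>0$, by comparison with an integral. If each example is kept with probability $r$ and otherwise replaced by a blank, the error becomes $r\varphi(rn)$. By choosing $m$ and $r$, we obtain for every $a\ge0$ a source whose error $\varphi_a$ satisfies $n^\alpha\varphi_a(n)\to a$.

For the first problem, let the components be independent sources with constants $a=A_kp_k^\alpha$. Then $t^\alpha\ell_k(t)\to A_k$ and $L_N=\Lind_N$.

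For the second, let all components share one source with $a=\bar AG_\infty^{1-\alpha}$, and let component $k$ keep each example with probability $r_k=A_k/\max_jA_j$. Then $e_k(\vn)=r_k\varphi_a(\sum_jr_jn_j)$ and $\sum_kp_kr_k=1/G_\infty$. So $t^\alpha\ell_k(t)\to r_kaG_\infty^\alpha=A_k$, and $L_N^*=\varphi_a(N)/G_\infty\sim\bar A(G_\infty N)^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Let $\nu=\gamma/(1+\gamma)$ and $C_0=H/(1-\beta/\nu)$, and define $T$ by $N=2C_0T^{1-\beta}$. Put $m_k=\min\{1,\tau_k/T\}^\nu$ and $u_k=Tm_k$. Since $\gamma(1-\nu)=\nu$, we have $\ell_k(u_k)\le m_k$. Moreover,
\[
\sum_kp_km_k=\int_0^1\sum_{k:\,\tau_k>Ty^{1/\nu}}p_k\;dy\le C_0T^{-\beta}.
\]
Hence $\sum_kp_ku_k\le N/2$. For $q_k\propto p_ku_k$ it follows that $\Lind_{N/2}(\vp,\vq)\le C_0T^{-\beta}$. Theorem~\ref{thm:main}(a) with $c=2$ gives $L_N(\vp,\vq)\le2C_0T^{-\beta}$, which is the upper bound.

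For the converse, apply Lemma~\ref{lem:lower} with $s=0$ and the stated $t$. Since $\ell_k(0)\le1$ by continuity, we get $L_N^*\ge at^{-\beta}-N/t=at^{-\beta}/2$.
\end{proof}

\section{Proof for the Dropping Rule}\label{app:drop}

\begin{proof}[Proof of Theorem~\ref{thm:drop}]
During the run the errors are continuous and nonincreasing. So component $k$ is dropped by time $e_k(\bm0)/\lambda$, and its error at that moment equals the threshold. With $\vT=(T_1,\dots,T_K)$, this says
\[
g_k(\vT\wedge T_k)=\lambda p_kT_k.
\]
In particular, $L_N(\vp,\vq)=\sum_kg_k(\vT)\le\lambda N$.

Let $\sigma_k$ be the unique solution of $\ell_k(\sigma)=\lambda\sigma$, and let $M=\sum_kp_k\sigma_k$. Since $\vT\wedge T_k\le T_k\one$, we have $\lambda T_k\ge\ell_k(T_k)$, and so $T_k\ge\sigma_k$. Apply Lemma~\ref{lem:key} with $c=2$, $E=\{k:T_k\ge2\sigma_k\}$, $u_k=T_k/2$ on $E$, and $u_k=T_k$ off $E$. Then $\vv=\vT$. Also $u_k\ge\sigma_k$ for all $k$, so $b_k\le\lambda p_k\sigma_k$. The lemma gives
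\[
\sum_{k\in E}p_kT_k\le\sum_{k\in E}p_k\sigma_k+M.
\]
Off $E$ we have $T_k<2\sigma_k$. Adding the two parts gives $N\le3M$.

For every $s\ge0$ we have $\ell_k(s)+\lambda s\ge\lambda\sigma_k$: the first term suffices if $s\le\sigma_k$, and the second otherwise. Take $s=Nq'_k/(6p_k)$, multiply by $p_k$, and sum. For every $\vq'$ this yields
\[
\Lind_{N/6}(\vp,\vq')\ge\lambda M-\frac{\lambda N}6\ge\frac{\lambda N}6\ge\frac{L_N(\vp,\vq)}6.\qedhere
\]
\end{proof}

\section{Proofs of the Limitations}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:01}]
(a) Let $\cA'$ use the known input distributions and give probability $1-\epsilon$ to the label predicted by $\cA$. Under the hypothesis, its no-transfer prediction in cross-entropy is at most $\epsilon\ln(1/\epsilon)-\ln(1-\epsilon)\le\epsilon\ln(4/\epsilon)$. Apply Theorem~\ref{thm:main}(b) to $\cA'$ with $c=2$, and let $\cB$ output the label that the resulting learner considers more likely. Each mistake costs that learner at least $\ln2$, which gives the bound.

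(b) Let $\delta=\epsilon\log_2(1/\epsilon)/(32c)<1/2$, $\vp=(1-\delta,\delta)$ and $\vq=(0,1)$. Put $M=\lfloor2^{4cN}\rfloor$ and $T=N/\delta$, and let $N\to\infty$. Inputs lie in $\{0,1\}^M$, and the label is $x_\theta$ for an unknown $\theta\in[M]$. The input bits are independent, with mean $\epsilon$ in component 1 and mean $1/2$ in component 2.

The learner $\cA$ predicts $0$ on component 1, where its error is $\epsilon$. On component 2 it uses any index consistent with all the data. At time $T$ of matched training, with probability $1-o(1)$, it has at least $\epsilon T/4$ positive examples from component 1. A wrong index is consistent with these with probability at most $\epsilon^{\epsilon T/4}=2^{-8cN}$. By a union bound $\ell_2(T)=o(1)$, so $\Lind_N(\vp,\vq)\le\epsilon+o(1)$, uniformly in $\theta$.

Now let $\theta$ be uniform, and consider any mixture with budget $cN$. With probability $1-o(1)$ there are at most $2cN$ examples. Given their inputs, the possible label sequences split $[M]$ into at most $2^{2cN}$ cells. So with probability $1-o(1)$, the cell of $\theta$ has at least $2^{cN}$ elements. The posterior is uniform on this cell. For a fresh input from component 2, the fraction of ones in the cell tends to $1/2$ in probability. Every learner therefore has test error at least $\delta/2-o(1)$, which exceeds $\epsilon\log_2(1/\epsilon)/(100c)$ for large $N$.
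\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crypto}]
By \citet{ggm} and \citet{hill}, there is an efficiently computable family $f_\theta:\{0,1\}^d\to\{0,1\}$ such that, for uniform $\theta\in\{0,1\}^d$, polynomial-size oracle circuits distinguish $f_\theta$ from a random function with only negligible advantage. Component 1 outputs $\theta$ with probability $d^{-4}$, and a blank otherwise. Component 2 outputs $(x,f_\theta(x))$ with $x$ uniform. Take $\vp=(1-d^{-2},d^{-2})$, $\vq=(0,1)$ and $N=d^3$.

The learner $\cA$ predicts both components exactly once it has seen $\theta$. Until then it treats the key and the labels as uniform. Thus $\ell_1(0)=d^{-3}\ln2$ and $\ell_2(N/p_2)=\mathrm{e}^{-p_1d}\ln2$, so $\Lind_N(\vp,\vq)=O(d^{-3})$.

With budget $cN$ and any mixture, the key appears with probability at most $c/d$. Conditioned on its absence, the sample can be simulated from oracle access to $f_\theta$, and a fresh $x$ differs from all training inputs with probability $1-o(1)$. By pseudorandomness, an efficient learner gives the correct label probability at most $1/2$ on a $1/2-o(1)$ fraction of test points, on average over $\theta$ and the sample. Its test error is therefore at least $d^{-2}(1/2-o(1))\ln2$.
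\end{proof}

\end{document}
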